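# Convergence limits of barrier-confined state estimators under non-box velocity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning under output feedback needs state estimates that converge quickly. When safety is enforced by a barrier transformation, the estimates must also obey the constraints. The design of Mahmud et al. does this only for boxes. In this paper, the cost of other velocity constraints is quantified for fully actuated second-order plants, with the position kept in a cube and the velocity in a convex body $K=-K$. Every causal estimator is admitted, provided it stays in the safe set and its velocity estimate is the derivative of its position estimate. The position error at time $T$ is maximized over initial estimates and safe trajectories, with no bound on the input. If $K$ is a cube, this error can be removed in finite time. With $n\ge3$ degrees of freedom, it decays at best exponentially for an open dense set of bodies $K$. For the $\ell_p$ ball with $n\ge3$, $1\le p<\infty$, and $p\ne2$, the best exponential rate lies between $pn^{-1/p}$ and $C_p\,pn^{-1/p}$, where $C_p\to2$ as $p\to\infty$. For every $\gamma\in(1,2)$, a body in $\mathbb R^3$ is constructed whose optimal error is $\exp(-\Theta(T^\gamma))$.

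## I. Introduction

Autonomous systems that learn online must often respect velocity limits while measuring only positions. The barrier transformation (BT), introduced for optimal control in [2] and applied to reinforcement learning in [3], removes state constraints by a change of coordinates. In [1], Mahmud, Abudia, Nivison, Bell, and Kamalapurkar extend it to output feedback. Their estimator keeps the Brunovsky form of the plant and is itself expressed in barrier coordinates. Its error dynamics are bounded on compact sets, with decay coefficients set by the gains. The safe set is a box, and more general barriers are left to future work.

In [4], output-feedback safe learning is developed for control-affine systems. In [5], observers are redesigned to keep their estimates in a convex set, but the velocity estimate need not be the derivative of the position estimate. In [6], an estimation-rate limit is obtained from mandatory observer poles. This paper identifies a different limit, which is caused by the shape of the velocity constraint.

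An estimator with the structure in [1] must catch up with the plant while obeying the plant's speed limit. It therefore plays Rado's lion-and-man game. Besicovitch showed that the man escapes capture in a disc [7]. In [8], the time needed to come within distance $\epsilon$ in a disc is shown to be $O(\log(1/\epsilon))$ and $\Omega(\sqrt{\log(1/\epsilon)})$. These are the closest earlier bounds, and they concern the Euclidean norm. For the maximum norm, coordinatewise pursuit gives capture in finite time [9]. Convergence of direct pursuit in more general spaces is studied in [10], [11].

In this paper, lower bounds valid against every causal strategy, together with estimators of matching order, are established for three families of non-Euclidean norms. No earlier bounds of this kind are known to the author. They show that, for a fully actuated plant with at least three degrees of freedom, an arbitrarily slight rounding of the velocity box caps the convergence rate that can be guaranteed over all safe trajectories.

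## II. Problem Formulation

As in [1], the plant is
$$\dot x_1=x_2,\qquad \dot x_2=f(x)+g(x)u,\tag{1}$$
where $x_1\in\mathbb R^n$ is measured, and $f$ and $g$ are known and locally Lipschitz. The position box is normalized to $\Omega:=(-1,1)^n$. The safe set is $\mathcal S:=\Omega\times\operatorname{int}K$, where $K$ is the closed unit ball of a norm $\|\cdot\|$. A $C^1$ curve $y:[0,\infty)\to\mathbb R^n$ is *safe* if $(y,\dot y)\in\mathcal S$ at all times.

The Euclidean norm is written $|\cdot|$. Let $D:=\max_{y\in\overline\Omega}\|y\|$ and $V:=\max_{v\in K}|v|$. A vector $P\neq0$ is a *normal* at $v\in\partial K$ if $P\cdot v\ge P\cdot w$ for all $w\in K$. The symbols $c$ and $C$ denote positive constants that may depend on $K$ and may change from line to line.

**Assumption 1.** The matrix $g(x)$ has full row rank on $\mathcal S$.

Under Assumption 1, every smooth safe curve is an output of (1) for some continuous input. The assumption is needed only for the lower bounds.

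The objective is to find how fast an estimator of the type used in [1] can converge. Section III defines the estimators and reduces lower bounds to evasion. Section IV gives a method for constructing estimators. Sections V–VII treat generic bodies, $\ell_p$ balls, and perturbations of the Euclidean ball. Section VIII compares examples.

## III. Barrier Transformation

A BT maps $\mathcal S$ onto $\mathbb R^{2n}$, so an estimate that exists in barrier coordinates lies in $\mathcal S$. The estimator in [1] also satisfies $\dot{\hat x}_1=\hat x_2$. The following definition retains these two properties and causality.

**Definition 1.** A *confined estimator* assigns, to every initial estimate $\hat x^0\in\mathcal S$ and every safe trajectory of (1), a safe curve $\hat x_1$ with $\hat x_2=\dot{\hat x}_1$ and $\hat x(0)=\hat x^0$. For each $t$, the restriction of $\hat x_1$ to $[0,t]$ depends only on $\hat x^0$ and on $(x_1,u)$ over $[0,t]$.

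No restriction is placed on gains or memory. With $\tilde x:=x-\hat x$, let
$$E(T):=\inf_{\text{confined estimators}}\ \sup_{\hat x^0,\ \text{safe trajectories}}|\tilde x_1(T)|,$$
and let $\lambda^*:=\sup\{\lambda:E(T)=O(e^{-\lambda T})\}$. If $\tilde x_1(t)\to0$, then $|\tilde x_1(T)|\le\int_T^\infty|\tilde x_2|\,dt$. Hence $\lambda^*$ also limits the uniform exponential decay of the velocity error of a convergent estimator.

### A. Analysis of trajectories

Following Besicovitch, adverse trajectories are assembled from straight legs. A *pursuer* is a $C^1$ curve $w$ with $\|\dot w\|\le1$. An *evasion rule* builds a polygonal path $z$ from a point $z^0$, and the error is $e:=z-w$. Throughout, the initial error is $e^0:=(1/8,0,\dots,0)$.

At the start $t_j$ of leg $j$, the rule reads $z^j:=z(t_j)$ and $e^j:=e(t_j)$. It then selects a duration, a velocity $v^j\in\partial K$, and a normal $P^j$ at $v^j$. Since $P^j\cdot(v^j-\dot w)\ge0$,
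$$P^j\cdot e(t)\ge P^j\cdot e^j,\qquad t_j\le t\le t_{j+1}.\tag{2}$$

**Lemma 1.** Let Assumption 1 hold and let $z^0-e^0\in\Omega$. Suppose that, against every pursuer starting at $z^0-e^0$, an evasion rule covers $[0,T]$ with finitely many legs, keeps $z$ in $\Omega$, and gives $|e(T)|\ge L$. Then $E(T)\ge L$.

*Proof.* See Appendix A. ∎

All lower bounds below scale linearly with $e^0$, so they persist for arbitrarily small initial errors. The following section supplies the tool for upper bounds.

## IV. State Estimation

The estimators in this paper place $\hat x_1$ at a time-varying image of the output. They generalize the classical strategy of staying on the man's radius [7].

**Lemma 2.** Let $G:[\tau_0,\infty)\times\overline\Omega\to\mathbb R^n$ be $C^1$, with $G(\tau,\Omega)\subset\Omega$. Suppose that
$$\|a\,\partial_\tau G(\tau,y)+\partial_yG(\tau,y)v\|<1\tag{3}$$
for all $\tau\ge\tau_0$, $y\in\overline\Omega$, $a\in[0,1]$, and $v\in\partial K$. Then there are a confined estimator and constants $t_0,t_1$, independent of $\hat x^0$ and of the trajectory, such that $\hat x_1(t)=G(t-t_1,x_1(t))$ for $t\ge t_0$.

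*Proof.* See Appendix B. ∎

**Proposition 1.** For every $K$, $\lambda^*\ge1/D$. If $K=[-1,1]^n$, then $E(T)=0$ for $T\ge7$.

*Proof.* See Appendix C. ∎

Proposition 1 adapts known pursuit results [8], [9] and serves as a baseline.

Computing $\hat x_2$ in these estimators uses the derivative of the output. To avoid differentiation, $x_1$ may be replaced by its trailing average over a window $h$, with $x_1(t):=x_1(0)$ for $t<0$. The average is a safe curve whose derivative is a difference quotient. The position error bound then increases by at most $Vh$.

## V. Error Bounds for Generic Constraints

Near a wall, an evader needs a velocity that points inward and still preserves a fraction of the error in (2). In Euclidean space, this is impossible when the error points straight outward. The following lemma shows that the only obstruction is a projection of norm one.

**Lemma 3.** Suppose that no linear projection onto a hyperplane has operator norm one in $(\mathbb R^n,\|\cdot\|)$. Then there is $c_0\in(0,1)$ such that, whenever $|e|=|N|=1$, some $v\in\partial K$ and some normal $P$ at $v$ satisfy
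$$|P|=1,\qquad P\cdot e\ge c_0,\qquad v\cdot N\le-c_0.$$

*Proof.* See Appendix D. ∎

Bosznay and Garay [12] proved the following (see also [13, Section 1]). For $n\ge3$, the $n$-dimensional normed spaces in which every projection of rank $2,\dots,n-1$ has norm greater than one form an open dense subset of the Banach–Mazur compactum. This property is invariant under linear maps. The hypothesis of Lemma 3 therefore holds on an open dense set of symmetric convex bodies in the Hausdorff metric.

**Theorem 1.** If $n\ge3$, and Assumption 1 and the hypothesis of Lemma 3 hold, then $E(T)\ge ce^{-CT}$ for all $T\geq0$. Consequently, $\log(1/E(T))=\Theta(T)$.

*Proof.* Start at $z^0=0$ and use legs of a fixed duration $\ell$. Select $v^j$ and $P^j$ from Lemma 3 with $e=e^j/|e^j|$ and $N=z^j/|z^j|$, taking any $N$ if $z^j=0$. Then
$$|z^{j+1}|^2\le|z^j|^2-2c_0\ell|z^j|+\ell^2V^2.$$
Thus $|z^{j+1}|\le|z^j|$ whenever $|z^j|\ge\ell V^2/(2c_0)$. The path stays in the ball of radius $\ell V^2/(2c_0)+\ell V$, which lies in $\Omega$ for small $\ell$.

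By (2), $|e(t)|\ge c_0|e^j|$ throughout leg $j$. Hence $|e(T)|\ge c_0^{1+T/\ell}/8$. Lemma 1 and Proposition 1 complete the proof. ∎

Theorem 1 covers bodies arbitrarily close to the cube. It does not cover $\ell_p$ balls, whose coordinate projections have norm one. The following section treats them.

## VI. Error Bounds for Rounded Boxes

**Theorem 2.** Let Assumption 1 hold, let $n\ge3$, and let $K$ be the unit $\ell_p$ ball with $1\le p<\infty$ and $p\ne2$. Then
$$pn^{-1/p}\le\lambda^*\le C_p\,pn^{-1/p},$$
where $C_p$ depends only on $p$, and $C_p\to2$ as $p\to\infty$. Moreover, $E(T)\ge c\exp(-C_p\,pn^{-1/p}T)$ for all $T\geq0$.

The evasion rule is suggested by the known fact that the plane $v_1+v_2+v_3=0$ admits no norm-one projection in $\ell_p^3$ for $p\ne2$ (see [13]). Each coordinate moves in proportion to its distance from the wall, and a logarithmic barrier controls the number of short legs.

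*Proof.* **Estimator.** For $p=1$, Proposition 1 gives $\lambda^*\ge1/n$. For $p>1$, fix $0<\lambda<pn^{-1/p}$ and choose $\Lambda\in(\lambda n^{1/p},p)$. Let $\psi$ solve
$$\psi'=\max\{1,|\Lambda\psi|^{p/(p-1)}\},\qquad\psi(0)=0.$$
This odd $C^1$ function blows up at distance
$$\Lambda^{-1}\Big(1+\int_1^\infty r^{-p/(p-1)}\,dr\Big)=p/\Lambda>1,$$
so it is defined on $[-1,1]$.

Set $G_i(\tau,y):=y_i-e^{-\lambda\tau}\psi(y_i)$. The vector in (3) is $v-e^{-\lambda\tau}Y$, where $Y_i=\psi'(y_i)v_i-a\lambda\psi(y_i)$. For $\|v\|=1$, put $S:=\sum_i\psi'(y_i)|v_i|^p\ge1$. Since $\Lambda|\psi|\le(\psi')^{(p-1)/p}$, Hölder's inequality gives
$$\sum_i\operatorname{sgn}(v_i)|v_i|^{p-1}Y_i\ \ge\ S-\frac{\lambda n^{1/p}}{\Lambda}S^{(p-1)/p}\ \ge\ 1-\frac{\lambda n^{1/p}}{\Lambda}>0.$$
The left side is the derivative of the norm at $v$ in the direction $Y$. The norm is $C^1$ away from zero and $Y$ is bounded, so (3) holds for all large $\tau$.

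For large $\tau$, $G$ multiplies each coordinate by a number in $[0,1]$, and hence maps $\Omega$ into $\Omega$. Lemma 2 gives $E(T)=O(e^{-\lambda T})$.

**Evasion rule.** Choose $\rho$ strictly between $1/2$ and $2^{-1/(p-1)}$, reading the latter as $0$ if $p=1$. Put
$$\Delta:=|2\rho-1|,\qquad\kappa:=\tfrac13|1-2\rho^{p-1}|,$$
and fix $\theta\in(0,\Delta/3)$. Group the first $3m$ coordinates into $m:=\lfloor n/3\rfloor$ triples. Start at $z^0=0$, and keep any remaining coordinates at zero.

At the start of a leg, let $b_i:=1-|z_i|$ and $h_i:=b_i^{p-1}|e_i|$. Coordinate $i$ *flees* if it moves in the direction of $e_i$, and *returns* if it moves in the direction of $-z_i$. Ties and undefined signs are resolved arbitrarily. Its displacement $d_i$ has magnitude $\theta r_ib_i$, with weights selected in each triple as follows.

- If $p>2$, a coordinate with the largest $h_i$ flees with $r_i=1$. The other two return with $r_i=\rho$.
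- If $p<2$, a coordinate with the smallest $h_i$ returns with $r_i=1$. The other two flee with $r_i=\rho$.

The leg has duration $\|d\|$ and velocity $d/\|d\|$. Each $b_i$ retains at least the fraction $1-\theta$ of its value, so $z$ stays in $\Omega$.

**Loss on one leg.** A normal at $d/\|d\|$ has entries $P_i=\operatorname{sgn}(d_i)(r_ib_i)^{p-1}$ for $i\le3m$, and zero entries otherwise. Let $H:=\sum_{i\le3m}h_i$, and label a triple so that $h_1\ge h_2\ge h_3$. Its contribution to $P\cdot e$ is at least
$$h_1-\rho^{p-1}(h_2+h_3)\ \ \text{ if }p>2,\qquad\rho^{p-1}(h_1+h_2)-h_3\ \ \text{ if }p<2.$$
In either case, this is at least $\kappa(h_1+h_2+h_3)$, so $P\cdot e\ge\kappa H$. Since $|P_i|\le b_i^{p-1}\le1$, (2) yields
$$H^{j+1}\ge\kappa(1-\theta)^{p-1}H^j,\qquad\sqrt n\,|e(t)|\ge\kappa H^j\ \text{ on leg }j.\tag{4}$$

**Number of legs.** For a fixed triple, let
$$\Pi:=\sum_i\log\min\{b_i,1-\theta\}.$$
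This quantity takes its largest possible value at time zero. A returning coordinate never decreases its term. A fleeing coordinate changes its term by at least $\log(1-\theta r_i)$.

Call a leg *central* for the triple if one of its coordinates starts with $|z_i|<2\theta$. The fleeing weights sum to at most one, and $\log(1+r)\ge r-r^2$ for $|r|\le1/2$. A central leg therefore decreases $\Pi$ by at most $\theta(1+\theta)$.

On any other leg, each returning coordinate gains exactly $\log(1+\theta r_i)$. The sum of the returning weights exceeds the sum of the fleeing weights by $\Delta$, so $\Pi$ increases by at least $\theta(\Delta-3\theta)$.

If $J_c$ of the first $J$ legs are central, it follows that $(J-J_c)(\Delta-3\theta)\le J_c(1+\theta)$. Hence
$$J_c\ge\tfrac12J(\Delta-3\theta).$$
A leg that is central for $m_c$ triples lasts at least
$$\theta\rho(1-2\theta)m_c^{1/p}\ \ge\ \theta\rho(1-2\theta)m^{1/p}\,\frac{m_c}{m}.$$
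Summing over legs gives $t_J\ge J\bar\ell$, where $\bar\ell:=\frac12\theta\rho(1-2\theta)(\Delta-3\theta)m^{1/p}$.

By (4) and Lemma 1, $E(T)\ge ce^{-\bar\lambda T}$ with
$$\bar\lambda=\frac{2\left[\log\frac1\kappa+(p-1)\log\frac1{1-\theta}\right]}{\theta\rho(1-2\theta)(\Delta-3\theta)\,m^{1/p}}.\tag{5}$$
Since $m\ge n/5$, this is at most $C_p\,pn^{-1/p}$ with $C_p$ independent of $n$. For large $p$, take $\rho=4^{-1/(p-1)}$ and $\theta=p^{-1/2}$. Then $\kappa=1/6$, $\rho\to1$, and $\Delta\to1$, so $C_p\to2$. ∎

The following section shows that intermediate convergence laws also occur.

## VII. Error Bounds for Nearly Round Constraints

Given $\gamma\in(1,2)$, put $k:=1/(2-\gamma)>1$. On $\mathbb R^3$, define
$$F(v):=\tfrac12|v|^2+\varepsilon|v_3|^{k+1}(1+v_1v_2+v_2v_3),\qquad K_\gamma:=\{v:|v|\le2,\ F(v)\le\tfrac12\}.$$
Throughout, $\varepsilon>0$ is fixed and sufficiently small in terms of $k$. Then $F$ is even, $C^2$, and strongly convex on $|v|\le2$. Also, $F\ge1/2$ on the unit sphere. Thus $K_\gamma$ is a symmetric convex body with positively curved $C^2$ boundary, on which $1/2\le|v|\le1$.

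Let $\omega:=(0,0,1)$. A normal at $v\in\partial K_\gamma$ is $P(v):=\nabla F(v)=v+q(v)$, where
$$|q(v)|\le C_k\varepsilon|v_3|^k,\qquad q(v)=\varepsilon(k+1)\operatorname{sgn}(v_3)|v_3|^k(1+v_1v_2)\,\omega+O(|v_3|^{k+1}).\tag{6}$$

For $|N|=1$ and $\beta>0$, write $e=e_\parallel+e_NN$ with $e_\parallel\perp N$, and let
$$\sigma:=(N_1^2+N_2^2)^{1/2},\qquad\nu:=\sigma^k+\beta,\qquad H_N(e):=|e_\parallel|+\nu|e_N|.$$
The next lemma is a quantitative version of Lemma 3 that degenerates only at $N=\pm\omega$.

**Lemma 4.** There are $c_1,C_1,\beta_0>0$ such that, for all $\beta\in(0,\beta_0]$, $|N|=1$, and $e\in\mathbb R^3$, some $v\in\partial K_\gamma$ satisfies
$$P(v)\cdot e\ge c_1H_N(e),\qquad|P(v)\cdot N|\le C_1\nu,\qquad v\cdot N\le-c_1\nu+C_1\beta.$$

*Proof.* See Appendix E. ∎

**Theorem 3.** Let Assumption 1 hold, let $n=3$, and let $K=K_\gamma$. Then, for all sufficiently large $T$,
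$$\exp(-CT^\gamma)\le E(T)\le\exp(-cT^\gamma).$$
The upper bound is achieved by one estimator that does not depend on $T$.

The lower bound balances the length of a leg against the curvature of a surface. This idea is familiar from the games of Spencer [14] and of Kohn and Serfaty [15].

*Proof.* **Estimator.** For large $\tau$, let $s:=\tau^{-1/k}$ and $M:=10^{-3}\tau^\gamma$. Then $s^k=1/\tau$ and $M/\tau^2=10^{-3}s$. Write $y':=(y_1,y_2,0)$ and $v':=(v_1,v_2,0)$. Set
$$\eta_\pm:=sy'\pm\omega,\qquad\delta_\pm:=\exp\!\big(M(\pm y_3+\tfrac s2|y'|^2-3)\big),\qquad G:=y-\delta_+\eta_+-\delta_-\eta_-.$$
On $\overline\Omega$, $\delta_\pm\le e^{-M}$ and $|\eta_\pm|\le2$. The difference $\delta_+-\delta_-$ has the sign of $y_3$ and magnitude at most $2Me^{-M}|y_3|$. For large $\tau$, $G$ therefore multiplies each coordinate by a number in $[0,1]$.

The vector in (3) is $v-\delta_+Y_+-\delta_-Y_-$. Suppressing the sign,
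$$Y=sv'+a\frac{ds}{d\tau}y'+(Mr-\lambda)\eta,\qquad r:=\eta\cdot v,\qquad\lambda:=-a\,\partial_\tau\log\delta.$$
Direct differentiation gives $|\lambda|\le9M/\tau$.

Let $v\in\partial K_\gamma$, so that $|r|\le2$ and $|v_3|\le|r|+2s$. For small $\varepsilon$, (6) gives $|q\cdot\eta|\le|r|/2+1/\tau$. Since $P\cdot\eta=r+q\cdot\eta$,
$$(P\cdot\eta)(Mr-\lambda)\ge M\Big(\frac{r^2}2-\frac{29|r|}{2\tau}-\frac9{\tau^2}\Big)\ge\frac{Mr^2}4-0.22\,s.$$
Convexity gives $P\cdot v\ge F(v)-F(0)=1/2$, and (6) gives $|P_3v_3|\le2v_3^2$. Hence $P\cdot v'\ge\frac12-4r^2-16s^2$. Combining these estimates, for large $\tau$,
$$P\cdot Y\ge s\Big(0.28-16s^2-\frac3\tau\Big)+\Big(\frac M4-4s\Big)r^2\ge\frac s4.$$

Put $\bar\delta:=\delta_++\delta_-\le2e^{-M}$. Since $|Y_\pm|\le CM$, Taylor's theorem gives
$$F(v-\delta_+Y_+-\delta_-Y_-)\le\tfrac12-\tfrac14\bar\delta s+C\bar\delta^2M^2<\tfrac12$$
for large $\tau$. This proves (3). As $|G-y|\le4e^{-M}$, Lemma 2 yields the upper bound.

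**A guiding surface.** Fix $A\ge\max\{2k,2/c_1\}$. For large $T$, let
$$\beta:=\frac1{16C_1T},\qquad\ell:=c_2\beta^{1-1/k},\qquad R(\alpha):=\frac{A\ell}{\sin^k\alpha+\beta}\quad(0\le\alpha\le\pi).$$
Rotate about the vertical axis the curve whose radial coordinate and height are
$$\int_0^\alpha R(\phi)\cos\phi\,d\phi,\qquad\int_\alpha^{\pi/2}R(\phi)\sin\phi\,d\phi.$$
The resulting $C^2$ surface bounds a convex body $B$, and its outer normal makes the angle $\alpha$ with $\omega$.

The principal radii are $R(\alpha)$ and $(\sin\alpha)^{-1}\int_0^\alpha R\cos\phi\,d\phi$. The second is at least the first, because $R$ decreases on $[0,\pi/2]$ and is symmetric about $\pi/2$. Since $k>1$, the curve has length at most $CA\ell\beta^{1/k-1}=CAc_2$. Fix $c_2$ so small that $B\subset\{|y|\le1/4\}$.

Outside $B$, let $d$ be the Euclidean distance to $B$, let $N:=\nabla d$, and evaluate $\nu$ at this $N$. The nonzero eigenvalues of $\nabla^2d$ are $1/(R_i+d)$, where the $R_i$ are the principal radii at the nearest point of $B$. Along any path of Euclidean speed at most one, it follows that
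$$|\dot N|\le\frac{\nu}{A\ell},\qquad|\dot\nu|\le\frac{k\nu}{A\ell}.$$
Thus, throughout a leg of duration $\ell$ outside $B$,
$$\nu^j/2\le\nu\le2\nu^j,\qquad|N-N^j|\le2\nu^j/A.\tag{7}$$

**Evasion rule.** Start at a point with $d=1/2$, and use legs of duration $\ell$. Apply Lemma 4 to $(N^j,e^j)$ if $d(z^j)\ge1/2$, and to $(-N^j,e^j)$ otherwise.

By (7) and the choice of $A$, $\dot d\le C_1\beta$ in the first case and $-\dot d\le C_1\beta$ in the second. Also, $|\dot d|\le1$. For large $T$, so that $\ell\le1/16$, induction gives
$$|d(z^j)-\tfrac12|\le\ell+C_1\beta t_j\le\tfrac18\qquad\text{for }t_j\le T.$$
Each of these legs therefore stays outside $B$ and inside $\Omega$.

The second inequality of Lemma 4 implies $P^j\cdot e\le CH_{N^j}(e)$ for every $e$. The first inequality and (2) then give
$$H_{N^j}(e(t))\ge cH_{N^j}(e^j)\qquad\text{on leg }j.$$
By (7), changing $N^j$ to $N^{j+1}$ changes $e_\parallel$ by at most $C\nu^j|e|$. Since $\nu|e|\le2H_N(e)$, it follows that $H_{N^j}\le CH_{N^{j+1}}$. Each leg thus loses at most a fixed factor, independent of $T$.

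Finally, $H_{N^0}(e^0)\ge\beta/8$, so $|e(T)|\ge\beta c^{1+T/\ell}$ for some $c\in(0,1)$. Since $T/\ell=\Theta(T^{2-1/k})=\Theta(T^\gamma)$, Lemma 1 completes the proof. ∎

The estimator in this proof also works with $\varepsilon=0$. The Euclidean ball in $\mathbb R^3$ therefore has $\lambda^*=\infty$, and the exclusion of $p=2$ from Theorem 2 is necessary.

**Corollary 1.** Let Assumption 1 hold. Among symmetric bodies in $\mathbb R^3$ with positively curved $C^2$ boundary, the values taken by
$$\lim_{T\to\infty}\frac{\log\log(1/E(T))}{\log T},$$
when this limit exists, form exactly the interval $[1,2]$.

*Proof.* See Appendix F. ∎

## VIII. Examples

The table collects the results for a fully actuated plant with three degrees of freedom. The numerical interval uses Theorem 2 and (5) with $\rho=4^{-1/99}$ and $\theta=0.05$.

| Velocity constraint | Optimal worst-case convergence |
|---|---|
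| Unit cube | Zero error for $T\ge7$ |
| Unit $\ell_{100}$ ball | Exponential, with $98<\lambda^*<377$ |
| Open dense set of symmetric bodies | $\exp(-\Theta(T))$ |
| $K_{3/2}$ | $\exp(-\Theta(T^{3/2}))$ |
| $K_{5/3}$, for which $F$ is a polynomial | $\exp(-\Theta(T^{5/3}))$ |

The $\ell_{100}$ ball lies inside the cube and contains $0.989$ times the cube. This change of about one percent replaces finite-time convergence with a finite exponential rate.

## IX. Conclusion

For fully actuated plants with $n\ge3$, extending the estimator structure of [1] beyond boxes has a cost that gain selection cannot remove. Generic symmetric velocity constraints, and $\ell_p$ balls with $p\ne2,\infty$, allow only exponential convergence uniformly over safe trajectories. In three dimensions, every exponent between one and two occurs.

The lower bounds use trajectories that approach the velocity barrier and have no common input bound. They therefore do not contradict the analysis on compact sets in [1]. They also do not apply to estimators that leave the safe set or abandon $\dot{\hat x}_1=\hat x_2$. The exact constant in Theorem 2, and a complete classification of the bodies with $\lambda^*=\infty$, are not determined here.

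## References

[1] S M N. Mahmud, M. Abudia, S. A. Nivison, Z. I. Bell, and R. Kamalapurkar, "Safety aware model-based reinforcement learning for optimal control of a class of output-feedback nonlinear systems," arXiv:2110.00271, 2021.

[2] K. Graichen and N. Petit, "Incorporating a class of constraints into the dynamics of optimal control problems," *Optim. Control Appl. Methods*, 2009.

[3] Y. Yang et al., "Safety-aware reinforcement learning framework with an actor-critic-barrier structure," *Proc. Amer. Control Conf.*, 2019.

[4] T. E. Ogri et al., "Safe output-feedback adaptive optimal control of affine nonlinear systems," arXiv:2510.20081, 2025.

[5] D. Astolfi, P. Bernard, R. Postoyan, and L. Marconi, "Constrained state estimation for nonlinear systems: A redesign approach based on convexity," *IEEE Trans. Autom. Control*, 2022.

[6] S. S. Mousavi, P. Mestres, and A. D. Ames, "Functional observers for output-feedback safety with high-order control barrier functions," arXiv:2609.14104, 2026.

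[7] J. E. Littlewood, *Littlewood's Miscellany*, Cambridge University Press, 1986.

[8] L. Alonso, A. S. Goldstein, and E. M. Reingold, "'Lion and man': Upper and lower bounds," *ORSA J. Comput.*, vol. 4, 1992.

[9] B. Bollobás, I. Leader, and M. Walters, "Lion and man – can both win?" arXiv:0909.2524, 2009.

[10] O. Yufereva, "Lion and man game in compact spaces," arXiv:1609.01897, 2016.

[11] U. Kohlenbach, G. López-Acedo, and A. Nicolae, "A uniform betweenness property in metric spaces and its role in the quantitative analysis of the 'Lion-Man' game," *Pacific J. Math.*, 2021.

[12] A. P. Bosznay and B. M. Garay, "On norms of projections," *Acta Sci. Math. (Szeged)*, vol. 50, 1986.

[13] T. Kobos, "A uniform estimate of the relative projection constant," arXiv:1508.03518, 2015.

[14] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, vol. 23, 1977.

[15] R. V. Kohn and S. Serfaty, "A deterministic-control-based approach to motion by curvature," *Comm. Pure Appl. Math.*, vol. 59, 2006.

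## Appendix

### A. Proof of Lemma 1

Fix a confined estimator and let $\hat x^0=(z^0-e^0,0)$. For $h\in(0,1)$, let $\varphi_h$ be a smooth probability density supported in $[0,h]$. Extend $z$ as a constant before time zero and after time $T$, and set
$$x_1:=(1-h)\,z*\varphi_h.$$
By convexity of $\Omega$ and $K$, this is a smooth safe curve. It is generated by the input $u=g^\top(gg^\top)^{-1}(\ddot x_1-f)$.

The pair $(x_1,u)$ on $[0,t]$ depends only on $z$ on $[0,t]$. Thus $\hat x_1(t_j)$ is determined before leg $j$ is selected, and the rule can be played inductively against $w=\hat x_1$. Since $|x_1-z|\le(\sqrt n+V)h$,
$$|\tilde x_1(T)|\ge L-(\sqrt n+V)h.$$
Letting $h\to0$ proves the claim. ∎

### B. Proof of Lemma 2

By convexity, (3) holds for all $v\in K$. The estimator runs in three stages.

First, it decelerates along a straight line, quickly enough to remain in $\Omega$, and rests at some point $w_0$ until time $1$. It then follows $\frac12w_0\big(1+\cos(\pi(t-1)/(2D))\big)$, whose speed is at most $\pi/4$. It comes to rest at the origin at time $1+2D$.

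Second, compactness gives $b\in(0,1)$ with $\|\partial_yG(\tau_0,y)v\|\le1-b$ on $\overline\Omega\times K$. Set $\hat x_1=\phi(t)G(\tau_0,x_1)$. Here $\phi$ is a fixed $C^1$ function rising from $0$ to $1$, with $|\dot\phi|<b/D$ and zero derivative at both ends. Then $\hat x_1\in\Omega$ and $\|\dot{\hat x}_1\|<1$.

Third, set $\hat x_1=G(\tau(t),x_1)$. The clock $\tau$ starts at $\tau_0$, and $\dot\tau$ rises continuously from $0$ to $1$ in unit time and then stays at $1$. Condition (3) with $a=\dot\tau$ gives safety.

The stages join in a $C^1$ manner. Their durations are independent of the initial estimate and of the trajectory. ∎

### C. Proof of Proposition 1

For $0<\lambda<1/D$, take $G=(1-e^{-\lambda\tau})y$ with $\tau\geq0$. The left side of (3) is at most $1-(1-\lambda D)e^{-\lambda\tau}<1$. Lemma 2 gives $E(T)=O(e^{-\lambda T})$.

For the cube, $D=1$, and the first stage of Appendix B ends at time $3$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $s=(t-3)/2$. For each component $y$ of $x_1$, use the estimate
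$$\hat y:=\int_0^y\chi(s-|r|)\,dr.$$
Then $|\hat y|\le|y|$, and
$$\dot{\hat y}=\chi(s-|y|)\,\dot y+\tfrac12\operatorname{sgn}(y)\big(\chi(s)-\chi(s-|y|)\big).$$
This derivative is continuous. It is a convex combination of $\dot y$ and a number in $[-1/2,1/2]$, so the estimate is safe. Finally, $\hat y=y$ for $t\ge7$. ∎

### D. Proof of Lemma 3

The pairs $(v,P)$, with $P$ a unit normal at $v$, form a compact set. The function
$$(e,N)\mapsto\max_{(v,P)}\min\{P\cdot e,\,-v\cdot N\}$$
is therefore continuous, and it suffices to show that it is positive at every pair of unit vectors.

Suppose it is not positive at $(e,N)$. Then $P\cdot e\le0$ whenever $v\cdot N<0$. By symmetry, $P\cdot e\ge0$ whenever $v\cdot N>0$.

Subgradients of the norm at a point $w\ne0$ are normals at $w/\|w\|$. Hence, for every $w$, the function $t\mapsto\|w+te\|$ is nonincreasing where $(w+te)\cdot N<0$ and nondecreasing where $(w+te)\cdot N>0$.

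For $w=-N$, this function tends to infinity as $t\to\infty$, which forces $e\cdot N>0$. Every line parallel to $e$ then has minimum norm where it meets $N^\perp$. The projection onto $N^\perp$ along $e$ thus has norm one, a contradiction. ∎

### E. Proof of Lemma 4

Let $\Sigma_N:=\partial K_\gamma\cap N^\perp$ and $\mu(N,e):=\max_{v\in\Sigma_N}P(v)\cdot e$. The function $\mu$ is continuous. Since $P$ is odd, $\mu$ also equals $\max_{\Sigma_N}|P\cdot e|$.

**Step 1: a bound on sections.** It is first shown that
$$\mu(N,e)\ge c\,(|e_\parallel|+\sigma^k|e_N|).\tag{8}$$
On $\Sigma_N$, $|v_3|\le\sigma$. Choosing $v$ in the direction of $e_\parallel$ and using (6) gives
$$\mu(N,e)\ge\tfrac12|e_\parallel|-C\sigma^k|e|.\tag{9}$$
It suffices to prove $\mu\ge c\sigma^k|e|$, since a convex combination of that inequality with (9) gives (8).

Suppose instead that there are unit vectors $N^j\to N$ and $e^j\to e$ with $\sigma_j>0$ and $\mu(N^j,e^j)/\sigma_j^k\to0$.

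*Case $N\ne\pm\omega$.* By continuity, $P\cdot e=0$ on $\Sigma_N$. Parametrize $\Sigma_N$ regularly by $v(t)$ near a point $v(0)$ with $v_3(0)=0$. The vectors $v(0)$ and $\dot v(0)$ span $N^\perp$, so $\dot v_3(0)\neq0$.

Since $q(v(t))=O(|t|^k)=o(|t|)$, the vector $e$ is orthogonal to both $v(0)$ and $\dot v(0)$. Thus $e=\pm N$, and $q\cdot N=0$ on $\Sigma_N$. The leading term in (6) now forces $N_3=0$, because $1+v_1v_2\ge1/2$. With $N_3=0$,
$$q\cdot N=\varepsilon|v_3|^{k+1}(N_2v_1+N_1v_2+N_2v_3).$$
Hence $(N_2,N_1,N_2)$ is a multiple of $(N_1,N_2,0)$. This gives $N_2=0$ and then $N_1=0$, a contradiction.

*Case $N=\pm\omega$.* By (9), $|e^j_\parallel|\le C\sigma_j^k$, so $e=\pm\omega$. Let $w^j\perp N^j$ be the unit vector for which $v_3=\sigma_j\,w^j\cdot v$ on $(N^j)^\perp$. Along a subsequence, $w^j\to w$ and $e^j_\parallel/\sigma_j^k\to\zeta$, with $w$ and $\zeta$ horizontal.

The sections $\Sigma_{N^j}$ converge to the horizontal unit circle. Dividing $P(v)\cdot e^j$ by $\sigma_j^k$ and passing to the limit gives, on that circle,
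$$\zeta\cdot v\pm\varepsilon(k+1)\operatorname{sgn}(w\cdot v)|w\cdot v|^k(1+v_1v_2)=0.$$
At a point orthogonal to $w$, the second term and its derivative vanish, so $\zeta=0$. Evaluation at $v=w$ then gives a contradiction. This proves (8).

**Step 2: selection of the velocity.** Suppose first that $\sigma^k\ge\beta$, so that $\nu\le2\sigma^k$. Let $v^0$ attain $\mu(N,e)$, and set
$$v:=\frac{v^0-\vartheta\sigma^kN}{\|v^0-\vartheta\sigma^kN\|}.$$
For small $\vartheta>0$, $|P(v)-P(v^0)|\le C\vartheta\sigma^k$. Fixing $\vartheta$ small enough, (8) gives the first inequality of the lemma. The second follows from $|P(v^0)\cdot N|\le C\sigma^k$. The third follows from $v\cdot N\le-\vartheta\sigma^k/2$.

Suppose now that $\sigma^k<\beta$, so that $\nu<2\beta$. Choose a unit vector $w\perp N$ with $w\cdot e=|e_\parallel|$, and set
$$v:=\frac{w+L\beta\operatorname{sgn}(e_N)N}{\|w+L\beta\operatorname{sgn}(e_N)N\|}.$$
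For any fixed $L$ and all small $\beta$, $L\beta\le\beta^{1/k}\le1$. The denominator then lies in $[1,3]$, and $|v_3|\le2\beta^{1/k}$. By (6), $|q(v)|\le C'\beta$ with $C'$ independent of $L$. Therefore
$$P(v)\cdot e\ge\tfrac13(|e_\parallel|+L\beta|e_N|)-C'\beta|e|.$$
With $L=3(C'+1)$ and $C'\beta\le1/6$, this is at least $H_N(e)/6$. The other two inequalities follow from $|v\cdot N|\le L\beta$, $|q(v)|\le C'\beta$, and $\beta\le\nu<2\beta$. ∎

### F. Proof of Corollary 1

By Proposition 1, the limit is at least one. That it is at most two follows by adapting the argument of Besicovitch and [8].

Positive curvature makes the point of $\partial K$ with normal $P$ a Lipschitz function of $P$ on $|P|\ge1/2$. Start at the origin and use legs of duration $\ell=c/T$. On leg $j$, choose $v^\circ\in\partial K$ orthogonal to $z^j$, with a unit normal $P^\circ$ satisfying $P^\circ\cdot e^j\ge0$. This is possible by symmetry.

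Take $P^j=P^\circ+\ell e^j/|e^j|$, and let $v^j$ be the point with this normal. Then $|v^j-v^\circ|\le C\ell$, so $|z^{j+1}|^2\le|z^j|^2+C\ell^2$ while $|z^j|\le1$. For small $c$, the path remains in $\Omega$ until time $T$. By (2), each leg retains at least the fraction $\ell/2$ of the error. Lemma 1 gives $E(T)\ge\exp(-CT^2\log T)$ for large $T$.

Theorem 3 realizes every value in $(1,2)$. Smooth, positively curved symmetric bodies are dense, so some of them lie in the open set covered by Theorem 1, and these realize the value one. For the Euclidean ball, the estimator of Theorem 3 applies for every $\gamma<2$. Together with the bound just proved, this realizes the value two. ∎
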